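# THE EXACT POINTWISE MINIMAX RISK FOR WIGNER FUNCTIONS OF GAUSSIAN SMOOTHNESS IN NOISY HOMODYNE TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a Wigner function at a point is to be estimated from $n$ homodyne measurements with uniform phases and a fixed, known efficiency $0<\eta<1$. Its Fourier transform lies in a known ball of the $\mathbb L_2$ space with weight $\exp(2\beta\|w\|^r)$. Butucea, Guţă and Artiles found the exact asymptotics of the minimax mean squared error for $r<2$. For $r=2$ their bounds differ by a power of $\log n$.

We determine the exact asymptotics for $r=2$. There is no logarithm in the rate, and the constant is the minimax value of a problem with stationary Gaussian noise. We have no closed formula for this value, but we compute the best constant for linear estimators and prove that the minimax constant is strictly smaller, by at most 20%. We also obtain explicit sharp constants for equal-tailed confidence intervals of fixed length when $r=2$, and for the mean squared error when $r>2$.

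## 1. Introduction

The Wigner function [22] represents the state of a mode of light by a real function on the plane. It may be negative, but its one-dimensional marginals are probability densities. *Quantum homodyne tomography* reconstructs the function from samples of these marginals; see [16].

In a real experiment some photons escape detection. One then observes independent copies of $(Y,\Phi)$, where $Y=\sqrt\eta X+\sqrt{(1-\eta)/2}\,\xi$. The phase $\Phi$ is uniform on $[0,\pi]$, the variable $X$ is drawn from the marginal in direction $\Phi$, and $\xi$ is an independent standard Gaussian. Put $\gamma=(1-\eta)/(4\eta)$.

Butucea, Guţă and Artiles [3] studied the pointwise minimax mean squared error $R_n$ over classes $\mathcal A(\beta,r,L)$ of Wigner functions whose Fourier transforms decay like $\exp(-\beta\|w\|^r)$. For $0<r<2$ the bias dominates, as in the deconvolution problem of [4], and their Theorem 1 shows that a kernel estimator attains the exact constant. The case $r=2$ describes the decay found in coherent, squeezed, number and cat states. There the theorem gives only

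$$
c\,(n\log n)^{-\theta}\le R_n\le C\,n^{-\theta},\qquad \theta=\frac{\beta}{\beta+\gamma}. \tag{1}
$$

Later papers treated the $\mathbb L_2$ risk [2] and adaptive estimation of the density matrix [1]. Lounici, Meziani and Peyré [17] studied the sup-norm risk and proved $\mathbb L_2$ and sup-norm lower bounds for $r=2$. Ideal detectors are considered in [12]. To our knowledge, (1) remains the best published result on the pointwise risk for $r=2$.

In this paper we prove that, for $r=2$,

$$
R_n=\bigl(M_\theta+o(1)\bigr)\,\frac{L}{4\pi(\beta+\gamma)}\,\bigl(8\pi(\beta+\gamma)Ln\bigr)^{-\theta},
$$

where $M_\theta$ depends only on $\theta$ and is the value of a Gaussian minimax problem. For linear estimators the same formula holds with an explicit constant $C_\theta$, and $\frac45C_\theta\le M_\theta<C_\theta$. So, in contrast with $r<2$, no deterministic choice of kernel and bandwidth is efficient.

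The informative frequencies form a thin annulus of radius of order $\sqrt{\log n}$. On this annulus the empirical characteristic function behaves like a signal in stationary noise, whose spectrum is the distribution of the data at distance of order $\sqrt{\log n}$ from the point of interest. The least favorable states must therefore spread out as $n$ grows, whereas the lower bound of [3] perturbs a fixed state.

We use several ideas from earlier work. Hardest one-dimensional subproblems and renormalization come from [14, 7, 9]. General results on linear functionals in convex models, which determine the risk up to a constant factor, are in [15, 18]. The trigonometric form of supersmooth deconvolution estimators appears in [10]. Sacks and Strawderman [19] discovered that minimax linear estimators of a functional can be improved by small nonlinear corrections. Our explicit constant comes from a sharp three lines inequality, of the kind solved by Carvalho Corso and Ried [6] and Carvalho Corso [5] in spectral theory. Checking positivity on diagonal density matrices through the Laguerre equation is the method of [3].

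Section 2 recalls the necessary physics, and Section 3 states the results. Section 4 studies the Gaussian model. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2. Physical background

### 2.1. *States and Wigner functions*

The following facts are standard; see [16]. A state is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)$. Its Wigner function $W_\rho$ has Fourier transform

$$
\widetilde W_\rho(u,v)=\operatorname{Tr}\bigl(\rho\exp(iu\mathbf Q+iv\mathbf P)\bigr).
$$

Throughout, a tilde denotes the Fourier transform with kernel $e^{i\langle x,w\rangle}$. Given $\Phi=\phi$, the variable $X$ has characteristic function $t\mapsto\widetilde W_\rho(t\cos\phi,t\sin\phi)$. If $\mathbf N$ is the photon number operator, then $\mathbb EX^2=\operatorname{Tr}(\rho\mathbf N)+1/2$.

Translates of Wigner functions are Wigner functions. The *coherent state* centered at $x\in\mathbb R^2$ has $\widetilde W(w)=e^{i\langle x,w\rangle-\|w\|^2/4}$, and its photon number is Poisson with mean $\|x\|^2/2$. A rotation-invariant mixture of coherent states is diagonal in the photon number basis. For every state, $\widetilde W_\rho(w)e^{-\|w\|^2/4}$ is the Fourier transform of a probability density, the *Husimi function*.

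The state with $j$ photons has $\widetilde W(w)=\ell_j(w):=L_j(\|w\|^2/2)e^{-\|w\|^2/4}$, where $L_j$ is the Laguerre polynomial. These functions form an orthogonal basis of the radial functions in $\mathbb L_2(\mathbb R^2)$. With $\mathcal H=-\nabla^2+\|w\|^2/4$,

$$
\|\ell_j\|_2^2=2\pi,\qquad |\ell_j|\le\ell_j(0)=1,\qquad \mathcal H\ell_j=(2j+1)\ell_j. \tag{2}
$$

### 2.2. *Noisy observations*

To estimate $W_\rho$ at $z=(z_1,z_2)$, set

$$
Z_i=Y_i/\sqrt\eta-z_1\cos\Phi_i-z_2\sin\Phi_i .
$$

This amounts to translating the Wigner function. The smoothness classes are translation invariant, so we take $z=0$ in the proofs, except for that of Theorem 4. Let $f_\rho(t)$ be the average of $\widetilde W_\rho$ over the circle of radius $|t|$. Then

$$
\mathbb E\cos(tZ)=f_\rho(t)e^{-\gamma t^2},\qquad |f_\rho|\le1,\qquad W_\rho(0)=\frac1{2\pi}\int_0^\infty tf_\rho(t)\,dt, \tag{3}
$$

the last identity holding whenever $\widetilde W_\rho$ is integrable.

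## 3. Statistical procedure and results

*Class of Wigner functions.* For $\beta,r,L>0$ let

$$
\mathcal A(\beta,r,L)=\Bigl\{W_\rho:\ \rho\text{ a state},\ \int|\widetilde W_\rho(w)|^2e^{2\beta\|w\|^r}dw\le(2\pi)^2L\Bigr\}
$$

and

$$
R_n=\inf_{\widehat W}\ \sup_{W_\rho\in\mathcal A(\beta,r,L)}\mathbb E\bigl|\widehat W-W_\rho(z)\bigr|^2 .
$$

We write $R_n^{\rm lin}$ when the infimum is restricted to *linear* estimators $\sum_iF_n(Y_i,\Phi_i)$, with $F_n$ any measurable function. The parameters $\beta,r,L$, $\eta\in(0,1)$ and $z$ are fixed and known.

*Estimation method.* Define $\kappa$ and a frequency $T=T_n\to\infty$ by

$$
\begin{aligned}
&\kappa=\beta+\gamma, && e^{2\kappa T^2}=8\pi\kappa Ln, &&\text{if } r=2,\\
&\kappa=\gamma, && 2\beta T^r+2\gamma T^2=\log n, &&\text{if } r>2.
\end{aligned} \tag{4}
$$

In both cases put

$$
\theta=1-\frac\gamma\kappa,\qquad b=2\kappa T,\qquad \varphi_n^2=\frac{e^{2\gamma T^2}}{32\pi^2\kappa^2n}.
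$$

Then $\varphi_n$ is a constant multiple of $e^{-\beta T^r}$. For $s>-\kappa T^2$ let $t_s=(T^2+s/\kappa)^{1/2}$. Our estimators are built from the statistics

$$
S_n(k)=\sqrt{\frac2n}\sum_{i=1}^n\int_{-\kappa T^2}^\infty k(s)\cos(t_sZ_i)\,ds,\qquad k\in\mathbb L_1(\mathbb R)\text{ real}.
$$

Write $\langle k,g\rangle=\int kg$ and

$$
\lambda(s)=e^{(1-\theta)s},\qquad \Lambda(g)=\langle\lambda,g\rangle,\qquad B(g)=\|e^sg\|_2 .
$$

To a state we attach the signal $g_n(s)=\sqrt{2n}\,\mathbb E\cos(t_sZ)$, extended by zero for $s\le-\kappa T^2$. Since $t_s\,dt_s=ds/(2\kappa)$, (3) gives

$$
\mathbb ES_n(k)=\langle k,g_n\rangle,\qquad \operatorname{Var}S_n(k)\le2\|k\|_1^2,\qquad W_\rho(0)=\varphi_n\Lambda(g_n). \tag{5}
$$

If $r=2$ and $W_\rho\in\mathcal A(\beta,2,L)$, Jensen's inequality on circles gives

$$
B(g_n)^2=\frac1{2\pi L}\int_0^\infty tf_\rho(t)^2e^{2\beta t^2}dt\le1. \tag{6}
$$

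The kernel estimator of [3] with bandwidth $1/T$ is $\varphi_nS_n(\lambda I_{(-\infty,0)})$.

### 3.1. *Pointwise estimation for $r=2$*

Let $\mathcal D$ be the space of real, smooth, compactly supported functions on $\mathbb R$. For a finite symmetric measure $\nu$, let $\zeta_\nu$ be stationary Gaussian noise with spectral measure $\nu$. That is, $\zeta_\nu(k)$ is a centered Gaussian process, linear in $k\in\mathbb L_1$, with variance $\int|\tilde k|^2d\nu$. Denote by $P_{g,\nu}$ the law of

$$
S(k)=\langle k,g\rangle+\zeta_\nu(k),\qquad k\in\mathcal D. \tag{7}
$$

For $\mathcal F\subset\mathcal D$ put

$$
M(\nu,\mathcal F)=\inf_\delta\sup_{g\in\mathcal F}\mathbb E_{g,\nu}|\delta(S)-\Lambda(g)|^2,
$$

where $\delta$ ranges over all measurable rules. Let $\mathcal Q$ be the set of laws of the first coordinate of a rotation-invariant random vector in $\mathbb R^2$. For $0<\theta<1$ define

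$$
\mathcal G=\{g\in\mathcal D:B(g)<1\},\qquad M_\theta=\sup_{\nu\in\mathcal Q}M(\nu,\mathcal G).
$$

The explicit constants involve a probability density and its entropy,

$$
p_\theta(y)=\frac{\sin\pi\theta}{2\theta(\cosh\pi y+\cos\pi\theta)},\qquad H_\theta=-\int p_\theta\log p_\theta .
$$

They are

$$
K_\theta=\bigl(2\pi e^{-H_\theta}\bigr)^{\theta}\bigl(2\pi e^{-H_{1-\theta}}\bigr)^{(1-\theta)/2},\qquad C_\theta=\theta^\theta(1-\theta)^{1-\theta}K_\theta^2 .
$$

**THEOREM 1.** *Let $r=2$, $\beta,L>0$, $0<\eta<1$ and $z\in\mathbb R^2$, so that*

$$
\theta=\frac\beta{\beta+\gamma},\qquad\varphi_n^2=\frac{L}{4\pi(\beta+\gamma)}\bigl(8\pi(\beta+\gamma)Ln\bigr)^{-\theta}.
$$

*Then:*

(i) $\lim_{n\to\infty}\varphi_n^{-2}R_n=M_\theta$;

(ii) $\lim_{n\to\infty}\varphi_n^{-2}R_n^{\rm lin}=C_\theta$;

(iii) $\frac45C_\theta\le M_\theta<C_\theta$.

For example, if $\beta=\gamma$, then $H_{1/2}=\log2$ and $C_{1/2}=\pi^{3/2}/2$, so $2.22<M_{1/2}<2.79$. The estimators approaching $M_\theta$ are obtained by a compactness argument and are not explicit.

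For confidence intervals the constant over all procedures is explicit. Let $d_n(\alpha)$ be the infimum of those $d$ for which some estimator satisfies

$$
\mathbb P\bigl(\widehat W>W_\rho(z)+d\bigr)\le\alpha\quad\text{and}\quad\mathbb P\bigl(\widehat W<W_\rho(z)-d\bigr)\le\alpha
$$

for all $W_\rho\in\mathcal A(\beta,2,L)$.

**THEOREM 2.** *Under the assumptions of Theorem 1, fix $0<\alpha<1/2$ and let $x_\alpha$ be the standard normal quantile of order $1-\alpha$. Then $d_n(\alpha)/\varphi_n\to K_\theta x_\alpha^\theta$. The limit is the same if only linear estimators are allowed.*

### 3.2. *Smoother classes and bounded energy*

Together with Theorem 1 and [3], the next result gives the exact asymptotics of $R_n$ for every $r>0$.

**THEOREM 3.** *Let $r>2$, $\beta,L>0$, $0<\eta<1$, and let $T$ be as in* (4). *Then $R_n$ and $R_n^{\rm lin}$ are both asymptotically equivalent to*

$$
\frac{\varphi_n^2}4=\frac{e^{2\gamma T^2}}{128\pi^2\gamma^2n}.
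$$

The left side of (1) turns out to be the correct rate for a smaller class.

**THEOREM 4.** *Under the assumptions of Theorem 1, fix $E>0$. Suppose that some state $\rho_*$ satisfies $\operatorname{Tr}(\rho_*\mathbf N)<E$ and $W_{\rho_*}\in\mathcal A(\beta,2,L')$ with $L'<L$. Then the minimax mean squared error at $z$ over*

$$
\{W_\rho\in\mathcal A(\beta,2,L):\operatorname{Tr}(\rho\mathbf N)\le E\}
$$

*is of exact order $(n\log n)^{-\theta}$.*

**REMARK ON THE PHASES.** It is asked in [3] whether a designed choice of phases can help. For the states used in the lower bounds of Theorems 1–3, the law of $Z_i$ does not depend on the phase. The lower bounds on $R_n$ and $d_n(\alpha)$ therefore hold for any choice of phases, even a sequential one. Over these classes, uniform phases are optimal including the constant.

## 4. The limiting Gaussian model

### 4.1. *Spectral measures and likelihoods*

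The set $\mathcal Q$ is convex and closed under convolution. Its elements are the laws of $R\cos\Psi$, with $R\ge0$ and $\Psi$ an independent uniform angle. They are absolutely continuous apart from a possible atom at zero.

Let $\mathcal M$ be the compact metrizable space of symmetric measures of mass at most one, with the vague topology. The subset

$$
\overline{\mathcal Q}=\{c\nu:0\le c\le1,\ \nu\in\mathcal Q\}
$$

is compact. Indeed, it is the continuous image of the set of laws of $R$ on $[0,\infty]$, when the mass at $R=\infty$ is discarded.

The law with density $p_\theta$ belongs to $\mathcal Q$. Being symmetric and unimodal, it is a mixture of centered uniform laws. Each of these is the law of a coordinate of a uniform point on a sphere in $\mathbb R^3$.

Let $\nu_*\in\mathcal Q$ have density $\frac2\pi(1+y^2)^{-2}$, the marginal of $\frac3{2\pi}(1+\|x\|^2)^{-5/2}$. Put

$$
\mathcal Q_+=\{(1-\varepsilon)\nu+\varepsilon\nu_*:\ \nu\in\mathcal Q,\ 0<\varepsilon\le1\}.
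$$

The standard Cauchy law is the marginal of $\frac1{2\pi}(1+\|x\|^2)^{-3/2}$, so it lies in $\mathcal Q_+$ with $\varepsilon=1/3$.

Fix an even $\omega\in\mathcal D$ such that $\omega(\|w\|)$ is the characteristic function of a random vector $\Omega$ in the plane. A normalized self-convolution of a smooth radial bump has this property. The vector $\Omega$ is centered and has finite variance. Put $\omega_m(s)=\omega(s/m)$. Then $|\omega_m|\le1$, $\omega_m\to1$ pointwise, and $\omega_m$ is the characteristic function of some $\mu_m\in\mathcal Q$. In particular $\|\tilde\omega_m\|_1=2\pi$.

**LEMMA 1.** (a) *Let $0<\theta<1$. Then $M(\nu,\mathcal G)$ is nondecreasing in $\nu$, and $M(c\nu,\mathcal G)=c^\theta M(\nu,\mathcal G)$ for $c>0$. Consequently $M_\theta=\sup_{\nu\in\mathcal Q_+}M(\nu,\mathcal G)$.*

(b) *Let $\nu$ be a positive multiple of an element of $\mathcal Q_+$, and let $q$ be the density of its absolutely continuous part. Put*

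$$
\|g\|_\nu^2=\frac1{4\pi^2}\int\frac{|\tilde g|^2}{q}\le C(\nu)\bigl(\|g\|_2^2+\|g''\|_2^2\bigr). \tag{8}
$$

*For $g\in\mathcal D$ we have $dP_{g,\nu}/dP_{0,\nu}=\exp(\Gamma(g)-\|g\|_\nu^2/2)$. Under $P_{0,\nu}$, the process $\Gamma$ is linear, centered and Gaussian with variance $\|g\|_\nu^2$.*

(c) *For such $\nu$ and $0\in\mathcal F\subset\mathcal D$, $M(\nu,\mathcal F)$ is the supremum of $M(\nu,\mathcal F')$ over finite $\mathcal F'\subset\mathcal F$.*

PROOF. (a) One can add independent noise to the observations, and randomization does not reduce a quadratic risk. This gives monotonicity.

The transformation $g\mapsto c^{-1/2}g(\cdot-\frac12\log c)$ maps $\mathcal G$ onto itself and multiplies $\Lambda$ by $c^{-\theta/2}$. Applied to the observations, it changes the spectral measure from $c\nu$ to $\nu$. This gives the scaling relation. The last assertion follows because $(1-\varepsilon)\nu+\varepsilon\nu_*\ge(1-\varepsilon)\nu$.

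(b) The inequality follows from $q(y)\ge c(1+y^2)^{-2}$. By Parseval's identity, $\langle k,g\rangle=\int\tilde k\,\bar h\,d\nu$, where $h=\tilde g/(2\pi q)$ off zero and $h(0)=0$. The functions $\tilde k$, $k\in\mathcal D$, are dense among the Hermitian functions in $\mathbb L_2(\nu)$, by uniqueness of Fourier transforms of finite measures. Since $\int|h|^2d\nu=\|g\|_\nu^2$, the claim is the Cameron–Martin formula.

(c) Let $c$ exceed the supremum. The sets

$$
\{\delta\in\mathbb L_2(P_{0,\nu}):\mathbb E_{g,\nu}|\delta-\Lambda(g)|^2\le c\},\qquad g\in\mathcal F,
$$

are convex, and they are closed by Fatou's lemma. They have the finite intersection property, and the one with $g=0$ is weakly compact. Hence they have a common element. □

### 4.2. *An extremal problem*

In the rest of this section $0<\theta<1$. Put $A(g)=\|\tilde g\|_1/(2\pi)$. The next inequality and its extremal function are of the type studied in [5, 6]; we include a proof.

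**LEMMA 2.** (a) *For $g\in\mathcal D$, $|\Lambda(g)|\le K_\theta A(g)^\theta B(g)^{1-\theta}$.*

(b) *For every $a>0$,*

$$
\sup\{\Lambda(g):\ g\in\mathcal G,\ \nu\in\mathcal Q_+,\ \|g\|_\nu<a\}\ge K_\theta a^\theta .
$$

PROOF. (a) The function $G(x+iy)=\int g(s)e^{(x+iy)s}ds$ is entire, and bounded on the strip $0\le x\le1$. The harmonic measure of the strip at $1-\theta$ has density $\theta p_\theta$ on the line $x=0$ and $(1-\theta)p_{1-\theta}$ on the line $x=1$. Hirschman's form of the three lines lemma [13] thus reads

$$
\log|G(1-\theta)|\le\theta\int p_\theta(y)\log|G(iy)|\,dy+\frac{1-\theta}2\int p_{1-\theta}(y)\log|G(1+iy)|^2dy .
$$

By Jensen's inequality and Plancherel's identity, the two integrals are at most $\log(2\pi A(g))-H_\theta$ and $\log(2\pi B(g)^2)-H_{1-\theta}$. Since $G(1-\theta)=\Lambda(g)$, this proves (a).

(b) Let $U$ be the Poisson integral in the strip of the boundary values

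$$
U(iy)=\log\bigl(2\pi a\,p_\theta(y)\bigr),\qquad U(1+iy)=\tfrac12\log\bigl(2\pi p_{1-\theta}(y)\bigr).
$$

These are continuous, even and $O(1+|y|)$, and they are bounded above by both functions $C\pm\pi y/2$. The Poisson integral reproduces affine functions of $y$. Thus $U$ is continuous on the closed strip and $U(x+iy)\le C-\pi|y|/2$.

Let $G$ be holomorphic in the open strip, positive on $(0,1)$, with $|G|=e^U$. By Cauchy's theorem,

$$
g(s)=\frac1{2\pi}\int G(x+iy)e^{-(x+iy)s}dy
$$

does not depend on $x\in(0,1)$. It is real and smooth, and $|g(s)|\le Ce^{-xs}$ for all these $x$. So $e^{xs}g$ is integrable with Fourier transform $G(x+i\,\cdot)$. In particular,

$$
\Lambda(g)=e^{U(1-\theta)}=K_\theta a^\theta .
$$

Letting $x\to1$ and $x\to0$ in Plancherel's identity, Fatou's lemma gives $B(g)\le1$ and $g\in\mathbb L_2$. Then $e^{xs}g\to g$ in $\mathbb L_2$ as $x\to0$, so $|\tilde g|=2\pi ap_\theta$. In particular all derivatives of $g$ are in $\mathbb L_2$.

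For $\nu=(1-\varepsilon)p_\theta(y)\,dy+\varepsilon\nu_*$ we obtain $\|g\|_\nu^2\le a^2/(1-\varepsilon)$. By (8), $\|\omega_mg-g\|_\nu\to0$. Hence $(1-\varepsilon)\omega_mg$ belongs to $\mathcal G$ and has norm less than $a$ for large $m$. Its value under $\Lambda$ tends to $(1-\varepsilon)K_\theta a^\theta$. Let $\varepsilon\to0$. □

The dual statement provides the kernels. For $a>0$ put

$$
\sigma_a=\theta K_\theta a^{\theta-1},\qquad\tau_a=(1-\theta)K_\theta a^\theta .
$$

**LEMMA 3.** *For each $a>0$ there are $k_m\in\mathbb L_1$ and $v\in\mathbb L_2$ such that*

$$
\limsup_m\|\tilde k_m\|_\infty\le\sigma_a,\qquad v_m:=e^{-s}(\lambda-k_m)\to v\ \text{ in }\mathbb L_2,\qquad\|v\|_2\le\tau_a .
$$

PROOF. Lemma 2(a) and the arithmetic–geometric mean inequality give $|\Lambda|\le\sigma_aA+\tau_aB$ on $\mathcal D$. Apply the Hahn–Banach theorem to the diagonal of $\mathcal D\times\mathcal D$. It yields a decomposition $\Lambda=\Lambda_1+\Lambda_2$ with $|\Lambda_1|\le\sigma_aA$ and $|\Lambda_2|\le\tau_aB$. Hence $\Lambda_2(g)=\langle v,e^sg\rangle$ with $\|v\|_2\le\tau_a$, and $\Lambda_1(g)=\langle k,g\rangle$ with $k=\lambda-e^sv$.

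Every function $g(s)=\omega_m(s)\cos(sy+c)$ has $A(g)\le1$. Testing $\Lambda_1$ on these functions shows that $\|\widetilde{\omega_mk}\|_\infty\le\sigma_a$. Take

$$
k_m=\omega_mk+(1-\omega_m)\lambda I_{(-\infty,0)} .
$$

The second term tends to zero in $\mathbb L_1$, and $v_m=\omega_mv+(1-\omega_m)e^{-\theta s}I_{[0,\infty)}\to v$ in $\mathbb L_2$. □

We shall use the identities

$$
\sigma_a^2+\tau_a^2=\frac{K_\theta^2a^{2\theta}}{1+a^2}=C_\theta\qquad\text{for }a=\Bigl(\frac\theta{1-\theta}\Bigr)^{1/2}. \tag{9}
$$

### 4.3. *Proof of Theorem 1(iii)*

Take $a$ as in (9). The minimax quadratic risk for the mean of a normal variable of variance one, when the mean lies in $[-c,c]$, is at least $\frac45c^2/(1+c^2)$; see [8]. By Lemma 1(b) and sufficiency, the submodel $\{xg:|x|\le1\}$ is this problem with $c=\|g\|_\nu$. Therefore

$$
M_\theta\ge\frac45\,\frac{\Lambda(g)^2}{1+\|g\|_\nu^2}\qquad(g\in\mathcal G,\ \nu\in\mathcal Q_+).
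$$

Lemma 2(b) and (9) give $M_\theta\ge\frac45C_\theta$.

For the strict inequality take $k_m$ and $v$ from Lemma 3. The statistic $S(k_m)$ is defined in (7) by approximating $k_m$ in $\mathbb L_1$. With $u=e^sg$, so that $\|u\|_2\le1$, its error is

$$
e_m=\zeta_\nu(k_m)-\langle v_m,u\rangle .
$$

Below, $o(1)$ refers to $m\to\infty$ and is uniform in $\nu\in\mathcal Q$ and $g\in\mathcal G$. We have

$$
\mathbb Ee_m^2\le\sigma_a^2+\langle v,u\rangle^2+o(1).
$$

If $\|v\|_2<\tau_a$, we are done. Otherwise let $u_*=v/\tau_a$. Choose $l\in\mathcal D$ such that the continuous functional $x(u)=\langle e^{-s}l,u\rangle$ satisfies $x(u_*)=\pi/2$. For $c>0$ consider the estimator

$$
\delta=S(k_m)+c\sin S(l).
$$

Gaussian integration by parts gives

$$
\mathbb E[e_m\sin S(l)]=e^{-\operatorname{Var}\zeta_\nu(l)/2}\Bigl[\operatorname{Cov}\bigl(\zeta_\nu(k_m),\zeta_\nu(l)\bigr)\cos x(u)-\langle v_m,u\rangle\sin x(u)\Bigr].
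$$

The variance is at most $\|l\|_1^2$, and the covariance is at most $2\sigma_a\|l\|_1$ in absolute value for large $m$. At $u=\pm u_*$ the cosine vanishes and $\langle v,u\rangle\sin x(u)=\tau_a$.

If $|\langle u,u_*\rangle|\ge1-\varepsilon_0$, then $u$ is within $\sqrt{2\varepsilon_0}$ of $u_*$ or $-u_*$. So there are $\varepsilon_0\in(0,1)$ and $c_0>0$ such that $\mathbb E[e_m\sin S(l)]\le-c_0$ for all such $u$, all $\nu$ and all large $m$. For these $u$, the risk of $\delta$ is at most

$$
C_\theta-2cc_0+c^2+o(1).
$$

For all other $u$, Minkowski's inequality bounds it by

$$
\Bigl(\sqrt{\sigma_a^2+(1-\varepsilon_0)^2\tau_a^2}+c\Bigr)^2+o(1).
$$

Taking $c$ small and then $m$ large makes both bounds strictly less than $C_\theta$. □

## 5. Proofs of upper bounds

Let $\hat\nu_n\in\mathcal M$ be the empirical law of the $2n$ points $\pm Z_i/b$.

**LEMMA 4.** *Let $r\ge2$, and let the $n$th sample come from an arbitrary state $\rho_n$. Every subsequence has a further subsequence along which the following hold for some $\nu\in\overline{\mathcal Q}$:*

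(a) *$\hat\nu_n\to\nu$ in probability;*

(b) *the finite-dimensional distributions and the variances of $S_n(k)-\mathbb ES_n(k)$, $k\in\mathbb L_1$, converge to those of $\zeta_\nu(k)$.*

PROOF. Let $\nu_n$ be the symmetrized law of $Z/b$, and pass to a subsequence along which $\nu_n\to\nu$ in $\mathcal M$. Chebyshev's inequality gives (a).

Averaging the Husimi function over rotations shows that $f_{\rho_n}(t)e^{-t^2/4}$ is the characteristic function of an element of $\mathcal Q$. By (3), $\nu_n*N(0,1/(2b^2))\in\mathcal Q$. These measures also converge vaguely to $\nu$, so $\nu\in\overline{\mathcal Q}$.

By linearity and the variance bound in (5), it suffices to prove (b) for a single $k\in\mathcal D$. Then $\sqrt n\,S_n(k)$ is a sum of independent copies of the uniformly bounded variable

$$
D_n=\sqrt2\int k(s)\cos(t_sZ)\,ds .
$$

Substitute $t_s=T+u/b$, that is, $s=u+\kappa u^2/b^2$. This turns $k(s)\,ds$ into $k^{(n)}(u)\,du$, where $k^{(n)}\to k$ in $\mathbb L_1$. Since $|\mathbb E\cos tZ|\le e^{-\gamma t^2}$, we have $\mathbb ED_n\to0$ and

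$$
\begin{aligned}
\mathbb ED_n^2&=\iint k(s)k(s')\,\mathbb E\bigl[\cos((t_s-t_{s'})Z)+\cos((t_s+t_{s'})Z)\bigr]\,ds\,ds'\\
&=\int\bigl|\widetilde{k^{(n)}}\bigr|^2d\nu_n+o(1).
\end{aligned}
$$

The transforms converge uniformly to $\tilde k$, which vanishes at infinity. Thus $\mathbb ED_n^2\to\int|\tilde k|^2d\nu$, and Lindeberg's theorem completes the proof. □

In particular, for every $k\in\mathbb L_1$,

$$
\limsup_n\ \sup_\rho\operatorname{Var}S_n(k)\le\|\tilde k\|_\infty^2. \tag{10}
$$

Weak convergence alone does not transfer the minimax risk, because $\Lambda$ is unbounded on $\mathcal G$ and a rule may use infinitely many statistics. The next lemma removes both difficulties.

Let $r=2$ and $\overline{\mathcal G}=\{g:B(g)\le1\}$. Take a probability density $\varrho_m\in\mathcal D$ supported in $[-1/m,0]$, and define an operator and its adjoint by

$$
Jg=\omega_m\cdot(\varrho_m*g),\qquad J^*k(s)=\int\varrho_m(u)\,(\omega_mk)(s+u)\,du .
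$$

Young's inequality gives $B(Jg)\le B(g)\int e^u\varrho_m(u)\,du$, so $J\overline{\mathcal G}\subset\mathcal G$. The function $\lambda_m=J^*\lambda$ belongs to $\mathcal D$. It satisfies $|\lambda_m|\le\lambda$, and $\lambda_m\to\lambda$ pointwise.

Call a rule *simple* if it is a bounded Lipschitz function of finitely many $S(k)$, $k\in\mathcal D$.

**LEMMA 5.** *Fix $m$, $\varepsilon>0$ and $\nu_0\in\overline{\mathcal Q}$. There are a simple rule $\psi$ and an open neighborhood $\mathcal U$ of $\nu_0$ in $\mathcal M$ such that*

$$
\sup_{\nu\in\mathcal U}\ \sup_{g\in\overline{\mathcal G}}\mathbb E_{g,\nu}|\psi(S)-\langle\lambda_m,g\rangle|^2\le M_\theta+\varepsilon .
$$

PROOF. Choose $\nu_1\in\mathcal Q$ with $\nu_0\le\nu_1$, and put $\nu'=\nu_1*\mu_m+\varepsilon'\nu_*$. Then $\nu'/(1+\varepsilon')\in\mathcal Q_+$. By Lemma 1(a), for small $\varepsilon'>0$ there is a rule $\delta$ whose risk under $\nu'$ is at most $M_\theta+\varepsilon/3$ on $\mathcal G$.

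The functions in $J\overline{\mathcal G}$ have a common compact support and are uniformly bounded together with their first two derivatives. So $\Lambda$ and $\|\cdot\|_{\nu'}$ are bounded on this set. We may therefore truncate $\delta$ without increasing its risk there.

Simple rules are dense in $\mathbb L_4(P_{0,\nu'})$. For any rule $\delta'$ and any $h\in\mathcal D$, Lemma 1(b) and the Cauchy–Schwarz inequality give

$$
\mathbb E_{h,\nu'}|\delta-\delta'|^2\le e^{\|h\|_{\nu'}^2/2}\bigl(\mathbb E_{0,\nu'}|\delta-\delta'|^4\bigr)^{1/2}.
$$

Hence some simple rule $F((S(l_i))_i)$ has risk at most $M_\theta+\varepsilon/2$ on $J\overline{\mathcal G}$ under $\nu'$.

Since $\widetilde{\omega_mk}(y)=\int\tilde k(y+y')\,\mu_m(dy')$ and $|\tilde\varrho_m|\le1$, Jensen's inequality gives

$$
\int|\widetilde{J^*k}|^2d\nu_0\le\int|\tilde k|^2d(\nu_0*\mu_m)\le\int|\tilde k|^2d\nu' .
$$

Thus the covariance matrix $\Sigma$ of $(\zeta_{\nu_0}(J^*l_i))_i$ is dominated by the covariance matrix $\Sigma'$ of $(\zeta_{\nu'}(l_i))_i$.

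Let $\xi'\sim N(0,\Sigma'-\Sigma)$ be independent of $S$. Under $P_{g,\nu_0}$, the vector $(S(J^*l_i))_i+\xi'$ has the law of $(S(l_i))_i$ under $P_{Jg,\nu'}$. Moreover $\Lambda(Jg)=\langle\lambda_m,g\rangle$. By Jensen's inequality, the simple rule

$$
\psi(S)=\mathbb E_{\xi'}F\bigl((S(J^*l_i))_i+\xi'\bigr)
$$

satisfies the required bound at $\nu_0$ with $\varepsilon/2$ in place of $\varepsilon$.

Finally, the covariance matrix of $(\zeta_\nu(J^*l_i))_i$ is continuous in $\nu\in\mathcal M$. The square root of the risk of $\psi$ is Lipschitz in the square root of that matrix, uniformly in $g$. This gives the neighborhood. □

PROOF OF THE UPPER BOUND IN THEOREM 1(i). Fix $m$ and $\varepsilon$. Cover the compact set $\overline{\mathcal Q}$ by finitely many neighborhoods $\mathcal U_j$ from Lemma 5, with rules $\psi_j$. Choose continuous functions $\chi_j:\mathcal M\to[0,1]$ that vanish outside $\mathcal U_j$ and sum to one on $\overline{\mathcal Q}$.

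Write $\lambda-\lambda_m=k_-+k_+$, where $k_-$ and $k_+$ are the restrictions to the negative and positive half-lines. The estimator is

$$
\widehat W=\varphi_n\Bigl[S_n(k_-)+\sum_j\chi_j(\hat\nu_n)\psi_j(S_n)\Bigr].
$$

By (5) and (6),

$$
\varphi_n^{-1}\bigl(\mathbb E|\widehat W-W_\rho(0)|^2\bigr)^{1/2}\le\sqrt2\,\|k_-\|_1+\|e^{-s}k_+\|_2+(\mathbb E\,\mathcal E_n^2)^{1/2}, \tag{11}
$$

where $\mathcal E_n=\sum_j\chi_j(\hat\nu_n)\psi_j(S_n)-\langle\lambda_m,g_n\rangle$ is uniformly bounded.

Choose states in the class, and a subsequence, along which $\mathbb E\,\mathcal E_n^2$ tends to $\limsup_n\sup_\rho\mathbb E\,\mathcal E_n^2$. Pass to a further subsequence along which Lemma 4 applies and $e^sg_n$ converges weakly in $\mathbb L_2$ to $e^sg$, with $g\in\overline{\mathcal G}$. Then $\langle k,g_n\rangle\to\langle k,g\rangle$ for every $k\in\mathcal D$. Hence $\mathcal E_n$ converges in law to

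$$
\sum_j\chi_j(\nu)\bigl(\psi_j(S)-\langle\lambda_m,g\rangle\bigr)\qquad\text{under }P_{g,\nu}.
$$

By boundedness, convexity and Lemma 5, $\lim\mathbb E\,\mathcal E_n^2\le M_\theta+\varepsilon$.

The first two terms in (11) tend to zero as $m\to\infty$, by dominated convergence and $0<\theta<1$. Letting also $\varepsilon\to0$ finishes the proof. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 1(ii) AND 2. Use $\varphi_nS_n(k_m)$ with $k_m$ from Lemma 3. By (5) and (6), its bias is at most $\varphi_n\|v_m\|_2$ in absolute value. With $a$ as in (9), inequality (10) and $m\to\infty$ give $\limsup\varphi_n^{-2}R_n^{\rm lin}\le C_\theta$.

For Theorem 2 take $a=x_\alpha$ and any $d>\tau_a+a\sigma_a=K_\theta x_\alpha^\theta$. For large $m$ we have $d-\|v_m\|_2>x_\alpha\|\tilde k_m\|_\infty$. By Lemma 4, along any sequence of states all limit laws of $S_n(k_m)-\mathbb ES_n(k_m)$ are centered normal with variance at most $\|\tilde k_m\|_\infty^2$. So for large $n$ both error probabilities at distance $d\varphi_n$ are below $\alpha$, uniformly over the class. □

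PROOF OF THE UPPER BOUND IN THEOREM 3. Here $\lambda(s)=e^s$. Use $\varphi_nS_n(k)$ with

$$
k=\lambda I_{(-\infty,0)}-\frac1{2\varepsilon}I_{[0,\varepsilon]} .
$$

Let $\chi$ be the characteristic function of the uniform law on $[0,\varepsilon]$. Then

$$
\tilde k(y)=\chi(y)\,\frac{1-iy}{2(1+iy)}+\frac{1-\chi(y)}{1+iy},
$$

so $\|\tilde k\|_\infty\le\frac12+\varepsilon$. Since $|\lambda-k|\le C(\varepsilon)\lambda I_{[0,\infty)}$, the absolute bias is at most

$$
C\int_T^\infty t|f_\rho(t)|\,dt\le C'\Bigl(\int_T^\infty te^{-2\beta t^r}dt\Bigr)^{1/2}=O\bigl(T^{1-r/2}e^{-\beta T^r}\bigr)=o(\varphi_n).
$$

Apply (10) and let $\varepsilon\to0$. □

PROOF OF THE UPPER BOUND IN THEOREM 4. Let $n'=\lceil n\log n\rceil$, $T=T_{n'}$ and $k=\lambda I_{(-\infty,0)}-(1-\theta)^{-1}I_{[0,1]}$. Take

$$
\widehat W=\frac{e^{\gamma T^2}}{4\pi\kappa n}\sum_{i=1}^n\int_{-\kappa T^2}^\infty k(s)\cos(t_sZ_i)\,ds .
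$$

It has the same expectation as $\varphi_{n'}S_{n'}(k)$, so its bias is $O(\varphi_{n'})$ by (5) and (6).

We have $\int_{-\kappa T^2}^\infty k=O(e^{-\gamma T^2})$ and $|t_s-T|\le|s|/(\kappa T)$. Subtracting $\cos(TZ_i)$ under the integral therefore bounds the $i$th term by $C(1+|Z_i|)/T$. The energy constraint bounds $\mathbb EZ^2$. So the variance is $O(e^{2\gamma T^2}/(nT^2))=O(\varphi_{n'}^2)$, and $\varphi_{n'}^2$ is of order $(n\log n)^{-\theta}$. □

## 6. Proofs of lower bounds

We embed finite submodels of (7) in the quantum model. Call $g\in\mathcal D$ *admissible* if $B(g)<1$ in the case $r=2$, and if its support lies in $(-\infty,0)$ in the case $r>2$.

Fix $\nu=(1-\varepsilon)\nu_0+\varepsilon\nu_*\in\mathcal Q_+$. For each admissible $g$ and all large $n$, we construct a diagonal state $\rho_g$ with Wigner function $W_g$. Writing $\mathbb P_g$ for the law of one observation, we shall have

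$$
W_g\in\mathcal A(\beta,r,L), \tag{12}
$$

$$
W_g(0)-W_0(0)=\varphi_n\bigl(\Lambda(g)+o(1)\bigr), \tag{13}
$$

$$
\frac{d\mathbb P_g}{d\mathbb P_0}=1+\frac{h_{n,g}}{\sqrt n},\qquad\|h_{n,g}\|_\infty=O(1),\qquad\mathbb E_0h_{n,g}^2\to\|g\|_\nu^2, \tag{14}
$$

with $h_{n,g}$ linear in $g$.

### 6.1. *Construction of the background state*

Let $\Xi$ be a rotation-invariant vector whose first coordinate has law $\nu$. We choose it so that its law dominates $\frac{3\varepsilon}{2\pi}(1+\|x\|^2)^{-5/2}dx$. Let $\rho_0$ be the mixture of coherent states centered at $b\,\Xi+\sqrt T\,\Omega$, with $\Xi$ and $\Omega$ independent. Then

$$
\widetilde W_0(w)=\tilde\nu(b\|w\|)\,\omega(\sqrt T\|w\|)\,e^{-\|w\|^2/4}.
$$

This function is bounded by one and supported in a disc of radius $O(T^{-1/2})$. Hence

$$
\int|\widetilde W_0(w)|^2e^{2\beta\|w\|^r}dw\to0. \tag{15}
$$

For large $n$ we have $T\,\mathbb E\|\Omega\|^2\le b^2$. By Jensen's inequality, the mixing density is then at least

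$$
\frac{3\varepsilon b^3}{2\pi}\,\mathbb E\bigl(b^2+\|x-\sqrt T\,\Omega\|^2\bigr)^{-5/2}\ge\frac{3\varepsilon b^3}{2\pi}\bigl(2b^2+\|x\|^2\bigr)^{-5/2}.
$$

Integrate the Poisson probabilities, with $y=\|x\|^2/2$, and apply Jensen's inequality again. For all $j\ge0$,

$$
\begin{aligned}
(\rho_0)_{jj}&\ge3\varepsilon b^3\int_0^\infty(2b^2+2y)^{-5/2}\,\frac{y^je^{-y}}{j!}\,dy\\
&\ge3\varepsilon b^3(2b^2+2j+2)^{-5/2}\ge cT^{-2}(j+1)^{-5/2}.
\end{aligned} \tag{16}
$$

### 6.2. *Construction of the perturbations*

For $g\in\mathcal D$ define $V_g$ by

$$
\widetilde V_g(w)=(2n)^{-1/2}e^{\gamma\|w\|^2}g\bigl(b(\|w\|-T)\bigr).
$$

For large $n$ this is a smooth, real, radial function. It is supported in an annulus of bounded area on which $\|w\|=T+O(1/T)$. Its derivatives of order $i$ are $O(T^i\varphi_n)$, so $\|\mathcal H^3\widetilde V_g\|_2=O(T^6\varphi_n)$.

Expand $\widetilde V_g=\sum_j\Delta_j\ell_j$. By (2) and integration by parts,

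$$
|\Delta_j|=\frac1{2\pi(2j+1)^3}\Bigl|\int\ell_j\,\mathcal H^3\widetilde V_g\Bigr|\le CT^6\varphi_n(j+1)^{-3}.
$$

The expansion therefore converges uniformly, and $\sum_j\Delta_j=\widetilde V_g(0)=0$. By (16),

$$
\sup_j\frac{|\Delta_j|}{(\rho_0)_{jj}}=O\bigl(T^8e^{-\beta T^r}\bigr)\to0. \tag{17}
$$

Let $\Delta$ be the diagonal matrix with entries $\Delta_j$. For large $n$, the matrix $\rho_g=\rho_0+\Delta$ is positive and has trace one. Its Wigner function is $W_g=W_0+V_g$.

### 6.3. *Proofs of (12)–(14)*

PROOF OF (12) AND (13). Use polar coordinates with $\|w\|=T+u/b$, so that $\kappa\|w\|^2=\kappa T^2+u+o(1)$ uniformly on the support of $g$. If $r=2$, then

$$
\int\widetilde V_g^2\,e^{2\beta\|w\|^2}dw=\frac{\pi e^{2\kappa T^2}}{2\kappa n}\bigl(B(g)^2+o(1)\bigr)\to(2\pi)^2L\,B(g)^2. \tag{18}
$$

If $r>2$, the support of $g$ lies in $(-\infty,-u_0]$ for some $u_0>0$. By (4),

$$
\int\widetilde V_g^2\,e^{2\beta\|w\|^r}dw\le C\exp\bigl(2\beta[(T-u_0/b)^r-T^r]\bigr)\le Ce^{-cT^{r-2}}\to0 .
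$$

In both cases (15) and the triangle inequality give (12). The same substitution gives

$$
V_g(0)=\frac{e^{\gamma T^2}}{2\pi\sqrt{2n}}\,\frac Tb\Bigl(\int g(u)e^{\gamma u/\kappa}du+o(1)\Bigr),
$$

which is (13). □

PROOF OF (14). Under these states $Z$ is independent of $\Phi$. Under $\rho_0$, the variable $Z/b$ is the sum of a variable with law $\nu$ and an independent, centered, absolutely continuous variable of variance $O(1/T)$. Let $q_n$ be its density, and let $q$ be as in Lemma 1. Then $q_n\to q$ in $\mathbb L_1$ outside every neighborhood of zero. By Jensen's inequality, for large $n$,

$$
q_n(y)\ge\frac{2\varepsilon}\pi(2+y^2)^{-2}.
$$

Passing from $\rho_0$ to $\rho_g$ adds $(2n)^{-1/2}g(|t|-bT)$ to the characteristic function of $Z/b$. Fourier inversion gives the first formula in (14), with

$$
h_{n,g}=\frac{\operatorname{Re}\bigl(e^{ibTy}\tilde g(y)\bigr)}{\sqrt2\,\pi\,q_n(y)},\qquad y=Z/b .
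$$

This is uniformly bounded, because $\tilde g$ decreases rapidly. Moreover,

$$
\mathbb E_0h_{n,g}^2=\frac1{4\pi^2}\int\frac{|\tilde g(y)|^2+\operatorname{Re}\bigl(e^{2ibTy}\tilde g(y)^2\bigr)}{q_n(y)}\,dy .
$$

By dominated convergence, replacing $q_n$ by $q$ changes this by $o(1)$. The oscillating term then tends to zero by the Riemann–Lebesgue lemma. □

### 6.4. *Conclusion of the proofs*

We have $\mathbb E_0h_{n,g}=0$. By (14), the log-likelihood ratio of the sample is, under $\rho_0$,

$$
n^{-1/2}\sum_{i=1}^nh_{n,g}(Z_i/b)-\tfrac12\|g\|_\nu^2+o_P(1).
$$

By linearity in $g$ and the central limit theorem, these ratios converge jointly to those of Lemma 1(b). Thus, on every finite set of admissible functions containing zero, the experiments converge to (7).

Consider estimators whose normalized risks are bounded on such a set along a subsequence. The variables $(\widehat W-W_0(0))/\varphi_n$ are tight, so along a further subsequence they converge in law under each $g$. By Le Cam's representation theorem ([21], Theorem 9.3), the limit laws are those of one randomized estimator in the limit experiment. Now use (12), (13), Fatou's lemma and Lemma 1(c). For every set $\mathcal F$ of admissible functions containing zero, we obtain

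$$
\liminf_n\varphi_n^{-2}R_n\ge M(\nu,\mathcal F). \tag{19}
$$

PROOF OF THE LOWER BOUND IN THEOREM 1(i). Take $\mathcal F=\mathcal G$ in (19), take the supremum over $\nu\in\mathcal Q_+$, and apply Lemma 1(a). □

PROOF OF THE LOWER BOUND IN THEOREM 1(ii). Let $g\in\mathcal G$ with $\Lambda(g)>0$. Consider a linear estimator with finite risk at $\rho_g$ and $\rho_{-g}$, and define $x\ge0$ by $n\operatorname{Var}_0F_n=x^2\varphi_n^2$.

By (14), $\mathbb P_{\pm g}\ge(1-o(1))\mathbb P_0$. So the variance of the estimator at either state is at least $(1-o(1))x^2\varphi_n^2$. Half the difference of its two expectations is $\sqrt n\,\mathbb E_0(F_nh_{n,g})$. In absolute value this is at most $x\varphi_na_n$, where $a_n^2=\mathbb E_0h_{n,g}^2$.

Put $\Lambda_n=(W_g(0)-W_{-g}(0))/(2\varphi_n)$. The average of the two normalized risks is at least

$$
(\Lambda_n-xa_n)_+^2+(1-o(1))x^2\ge(1-o(1))\frac{\Lambda_n^2}{1+a_n^2}\longrightarrow\frac{\Lambda(g)^2}{1+\|g\|_\nu^2}.
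$$

The bound does not depend on $F_n$. Lemma 2(b) and (9) complete the proof. □

PROOF OF THE LOWER BOUND IN THEOREM 2. Let $0<d<K_\theta x_\alpha^\theta$. By Lemma 2(b), choose $g\in\mathcal G$ and $\nu\in\mathcal Q_+$ with $\Lambda(g)>d$ and $\|g\|_\nu<x_\alpha$.

Suppose that for infinitely many $n$ some estimator has both error probabilities at distance $d\varphi_n$ at most $\alpha$. By (13), comparing it with $W_0(0)$ gives, for large such $n$, a test between $\rho_g$ and $\rho_{-g}$ whose errors sum to at most $2\alpha$. But by convergence of the likelihood ratios, the smallest possible sum tends to

$$
2\,\mathbb P\bigl(N(0,1)>\|g\|_\nu\bigr)>2\alpha,
$$

a contradiction. □

PROOF OF THE LOWER BOUND IN THEOREM 3. Take for $\nu$ the Cauchy law, for which $\|g\|_\nu^2=\frac12\int(g^2+g'^2)$. For an admissible $g\ne0$, the whole line $\mathcal F=\mathbb Rg$ is admissible. This submodel is an unrestricted normal mean problem, so

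$$
M(\nu,\mathcal F)=\Lambda(g)^2/\|g\|_\nu^2 .
$$

The function $g_*(s)=-se^sI_{(-\infty,0)}(s)$ has $\Lambda(g_*)=\|g_*\|_\nu^2=1/4$. It vanishes at zero, so it is a limit of admissible functions in the norm $\|\cdot\|_\nu$. The functional $\Lambda$ is continuous for this norm on functions supported in the negative half-line. Hence (19) gives $\liminf\varphi_n^{-2}R_n\ge1/4$. □

PROOF OF THE LOWER BOUND IN THEOREM 4. Take $\nu=\nu_*$ and $g\in\mathcal D$ with $\Lambda(g)>0$ and $B(g)<1-\sqrt{L'/L}$. Construct $\rho_0$ and $\Delta$ with $n'=\lceil n\log n\rceil$ in place of $n$, and translate both to $z$. For $\varepsilon_n=c/\log n$ put

$$
\rho^\pm=(1-\varepsilon_n)\rho_*+\varepsilon_n\rho_0\pm\Delta .
$$

By (17), $0\le\varepsilon_n\rho_0\pm\Delta\le2\varepsilon_n\rho_0$ for large $n$, so these are states. Their Wigner functions lie in $\mathcal A(\beta,2,L)$ by (15) and (18). Since $\nu_*$ has finite variance, $\operatorname{Tr}(\rho_0\mathbf N)=O(\log n)$. The energy constraint therefore holds if $c>0$ is small.

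By (14), the laws of one observation under $\rho^\pm$ dominate $\varepsilon_n\mathbb P_0/2$. Their $\chi^2$ divergence is thus at most

$$
\frac{8\,\mathbb E_0h_{n',g}^2}{\varepsilon_nn'}=O(1/n).
$$

So the $\chi^2$ divergence between the two sample laws is bounded, and the errors of any test between them have a sum bounded away from zero ([20], Theorem 2.2). By (13), the two values at $z$ differ by $2\varphi_{n'}(\Lambda(g)+o(1))$. Hence the minimax risk is at least a constant multiple of $\varphi_{n'}^2$, which is of order $(n\log n)^{-\theta}$. □
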